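# Piggyback-style differentiation of saddle points at generic operators, beyond smooth and strongly convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The piggyback primal-dual method computes the gradient, with respect to $K$, of a loss evaluated at the saddle point of $\langle Kx,y\rangle+g(x)-f^*(y)$. Bogensperger, Chambolle and Pock proved its convergence when $g,f^*$ are strongly convex and $g^*,f$ are $C^{2,\alpha}$. We consider convex functions subject only to a condition which excludes logarithmic homogeneity. For almost every $K$ having a saddle point with $\langle Kx,y\rangle\neq0$, we prove three facts. The loss is differentiable. The original method converges if the Jacobians of the proximity operators are continuous almost everywhere. A finite-difference variant converges without this continuity. Counterexamples show that, for the original method, neither the condition nor the continuity can be dropped. We also treat $C^2$ families of operators, with $g$ strongly convex, $f$ finite and a loss depending only on $x$. There the variant converges for almost every parameter and linear perturbation of $g$, even when the dual solution is not unique.

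**Key words.** Saddle-point problems, piggyback algorithm, adjoint methods, genericity, bilevel learning

**AMS subject classifications.** 90C31, 90C25, 90C47, 49J52

## 1. Introduction

In [2], Bogensperger, Chambolle and Pock analysed an algorithm which had been used in [7] to learn discretizations of the total variation. Following the piggyback principle [13], it runs the primal-dual method of [6] together with its linearization, and returns the gradient of a loss with respect to the linear operator $K$. Their main theorem gives linear convergence when $g$ and $f^*$ are strongly convex and $g^*$ and $f$ are locally $C^{2,\alpha}$. This excludes the $\ell^1$ norm and the Huber function. Two questions are left open there:

1. Does the solution avoid, for almost every $K$, the null set where the proximity operators are not differentiable?
2. Can one give up the uniqueness of the dual solution when the loss depends only on the primal one?

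The same algorithm is studied in [3], where a posteriori bounds are derived under strong convexity and $C^{2,1}$ regularity. For nonsmooth iterations, Bolte, Pauwels and Vaiter [5] proved that the Jacobians of the iterates of a path-differentiable contraction converge for almost every parameter. Rates for piecewise smooth contractions are given in [5, 12], and strongly monotone inclusions with path-differentiable data are treated in [4]. Other approaches assume partial smoothness and nondegeneracy [17], a polyhedral structure with second-order conditions [20], or metric subregularity [21].

A second line of work shows that nondegeneracy is generic. This is known for semidefinite programs with generic data [1], for linear perturbations of convex functions [10], and for linear perturbations and shifts of semialgebraic composite problems [9]. The almost everywhere differentiability of monotone maps is due to Mignot [18]. In the first question above, however, $f$ and $g$ are fixed and only $K$ varies. The solutions then stay on a hypersurface in the product of the graphs of $\partial g$ and $\partial f^*$, and Rademacher's theorem says nothing about a hypersurface.

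We overcome this difficulty through a radial monotonicity of the function which defines the hypersurface. Under a condition (H) excluding logarithmic homogeneity, the first question has a positive answer at saddle points with $\langle Kx,y\rangle\ne0$. Without (H) the answer is negative. Moreover, the linearized problem is generically invertible at such points, which replaces both strong convexity assumptions. No definability, path differentiability or partial smoothness is used.

For these operators, the algorithm of [2] converges as soon as the Jacobians of the proximity operators are continuous almost everywhere. This last requirement disappears if Jacobian-vector products are replaced by difference quotients. For strongly convex $g$, finite $f$ and generic data, the same variant also answers the second question. The use of finite differences is not new: it appears in [8, 19, 23] and, in single-loop form for smooth problems, in [22]. Our contribution concerning it is the convergence without smoothness.

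Section 2 presents the algorithm and the results, and Section 3 collects facts on proximity operators. Genericity is proved in Section 4 and convergence in Section 5. Section 6 gives two counterexamples.

## 2. Derivatives of saddle points and main results

Let $g$ on $\mathbb R^n$ and $f$ on $\mathbb R^m$ be proper, convex and lower semicontinuous, and let $K\in\mathbb R^{m\times n}$. A pair $z=(x,y)$ is a saddle point of

$$\min_x\max_y\ \langle Kx,y\rangle+g(x)-f^*(y)\tag{S}$$

if and only if $-K^*y\in\partial g(x)$ and $Kx\in\partial f^*(y)$. Given $\ell$ with locally Lipschitz gradient, we wish to differentiate $\mathcal L(K)=\ell(z_K)$, where $z_K=(x_K,y_K)$ is a saddle point. We write $y\otimes x=yx^T$. "Null" and "almost every" refer to Lebesgue measure.

**Piggyback algorithm.** Take $\tau,\sigma>0$ with $\tau\sigma\|K\|^2<1$, and any $z^0=(x^0,y^0)$, $Z^0=(X^0,Y^0)$. For $k\ge0$, let

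$$\begin{aligned}
\tilde x^k&=x^k-\tau K^*y^k, &\tilde X^k&=X^k-\tau\big(K^*Y^k+\nabla_x\ell(z^k)\big),\\
x^{k+1}&=\operatorname{prox}_{\tau g}(\tilde x^k), &X^{k+1}&=\mathsf D_k\operatorname{prox}_{\tau g}(\tilde x^k;\tilde X^k),\\
\tilde y^k&=y^k+\sigma K(2x^{k+1}-x^k),\quad &\tilde Y^k&=Y^k+\sigma\big(K(2X^{k+1}-X^k)+\nabla_y\ell(z^k)\big),\\
y^{k+1}&=\operatorname{prox}_{\sigma f^*}(\tilde y^k), &Y^{k+1}&=\mathsf D_k\operatorname{prox}_{\sigma f^*}(\tilde y^k;\tilde Y^k).
\end{aligned}$$

The gradient estimate is $G^k=y^k\otimes X^k+Y^k\otimes x^k$. We consider two choices of $\mathsf D_k$.

* **(AD)** $\mathsf D_kJ(w;W)=\nabla J(w)W$. Where $J$ is not differentiable, any element of its Clarke Jacobian may be used. This is the algorithm of [2], with extrapolation parameter $1$.
* **(FD)** $\mathsf D_kJ(w;W)=\big(J(w+s_kW)-J(w)\big)/s_k$, where $s_k>0$ is nonincreasing and tends to $0$.

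Let $h$ be convex and $p\in\partial h(x)$. If $\operatorname{prox}_h$ is differentiable at $x+p$, with Jacobian $P$, the tangent space to the graph of $\partial h$ at $(x,p)$ is

$$\Lambda_h=\{(Pw,\,w-Pw)\}_{w}.$$

To a saddle point we associate $u=x-K^*y$ and $v=y+Kx$. If $\operatorname{prox}_g$ and $\operatorname{prox}_{f^*}$ are differentiable at $u$ and $v$ respectively, the *adjoint system* with data $(\xi,\eta)$ is

$$(X,\,-K^*Y-\xi)\in\Lambda_g,\qquad (Y,\,KX+\eta)\in\Lambda_{f^*}.\tag{2.1}$$

We call the saddle point **regular** if both derivatives exist and (2.1) with $(\xi,\eta)=0$ has only the zero solution.

Finally, set $\phi_h(u)=\langle\operatorname{prox}_h(u),u-\operatorname{prox}_h(u)\rangle$, and consider the condition

$$\text{for }h=g\text{ and }h=f^*,\text{ the set }\{\nabla\phi_h=0,\ \phi_h\ne0\}\text{ is null.}\tag{H}$$

It excludes functions which behave like $-\log$ along rays.

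**Theorem 2.1.** *Assume (H), and let $N_g\subset\mathbb R^n$ and $N_f\subset\mathbb R^m$ be null sets. For almost every $K$, every saddle point with $\langle Kx,y\rangle\neq0$ is regular and satisfies $u\notin N_g$, $v\notin N_f$.*

For a Lipschitz map $J$ differentiable at $u$, and $\alpha\in(0,1]$, we use the following pointwise properties, in which $u'\to u$ through points of differentiability:

* $(\mathrm C)$: $\nabla J(u')\to\nabla J(u)$;
* $(\mathrm C_\alpha)$: $\nabla J(u')-\nabla J(u)=O(\|u'-u\|^\alpha)$;
* $(\mathrm T_\alpha)$: $J(u+w)=J(u)+\nabla J(u)w+O(\|w\|^{1+\alpha})$.

We say that they hold at a saddle point if they hold for $\operatorname{prox}_g$ at $u$ and for $\operatorname{prox}_{f^*}$ at $v$.

**Theorem 2.2.** *Let $z_K$ be a regular saddle point. Then it is the only saddle point, and $z^k\to z_K$ linearly. Saddle points exist for all operators near $K$ and, however they are selected, $\mathcal L$ is differentiable at $K$, with*

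$$\nabla\mathcal L(K)=y_K\otimes X_K+Y_K\otimes x_K.\tag{2.2}$$

*Here $Z_K=(X_K,Y_K)$ is the unique solution of (2.1) with $(\xi,\eta)=\nabla\ell(z_K)$. Moreover, $Z^k\to Z_K$ and $G^k\to\nabla\mathcal L(K)$ in the following cases.*

*(a) With (AD), if $(\mathrm C)$ holds at $z_K$. The convergence is linear under $(\mathrm C_\alpha)$.*

*(b) With (FD), if $\|z^k-z_K\|=O(s_k)$. The convergence is linear under $(\mathrm T_\alpha)$ if $s_k\to0$ linearly.*

Together these give our main result. The norm $\|\cdot\|_M$ is defined in (5.1).

**Corollary 2.3.** *Assume (H). The following holds for almost every $K$ having a saddle point with $\langle Kx,y\rangle\ne0$, for all losses, admissible steps $\tau,\sigma$ and initial points.*

*(i) $\mathcal L$ is differentiable at $K$. With (FD), $G^k\to\nabla\mathcal L(K)$ for $s_k=(k+1)^{-\beta}$, $\beta>0$, and also for $s_k=\|z^{k+1}-z^k\|_M+2^{-k}$.*

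*(ii) With the second choice of $s_k$, the convergence is linear if $\nabla\operatorname{prox}_g$ and $\nabla\operatorname{prox}_{f^*}$ belong to $W^{\nu,1}_{loc}$ for some $\nu\in(0,1)$, for instance to $BV_{loc}$.*

*(iii) With (AD), $G^k\to\nabla\mathcal L(K)$ if $\operatorname{prox}_g$ and $\operatorname{prox}_{f^*}$ satisfy $(\mathrm C)$ almost everywhere. The convergence is linear if they satisfy $(\mathrm C_\alpha)$ almost everywhere.*

**Remark 1.** By Lemma 3.3, the condition in (H) holds for every function which is minimal at $0$, for every semialgebraic function, and for almost every linear perturbation of any convex function. Note that $f^*$ is minimal at $0$ if and only if $f$ is. Semialgebraic proximity operators are $C^2$ on an open set of full measure, so the linear rate in (iii) covers the $\ell^1$ and Huber penalties.

If $f(q)>f(0)$ for $q\neq0$, the inequality $\langle Kx,y\rangle\ge f(Kx)-f(0)$ shows that the condition $\langle Kx,y\rangle\ne0$ just means $Kx\neq0$. This condition cannot be removed from Theorem 2.1. For $n=1$, $m=2$, $f=\|\cdot\|_1$, $g=(x-1)^2/2$ and $\|K\|_1>1$, one has $x=0$ and $y$ is not unique. The condition does leave out homogeneous conic constraints on $Kx$.

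**Remark 2.** Under the assumptions of [2, Thm. 2.2], every saddle point is regular by strong convexity, and $(\mathrm C_\alpha)$ holds by [2, Lemma 4.1]. Theorem 2.2(a), completed by Remark 3 for other step parameters, therefore contains that result.

Structured operators, such as convolutions, form a null set, and for them the dual solution is often not unique. The next theorem covers them for (FD), without (H) or any condition on $\langle Kx,y\rangle$. In denoising, the vector $a$ below is a multiple of the noisy image.

**Theorem 2.4.** *Let $g$ be strongly convex, $f$ finite-valued, $\ell=\ell(x)$, and let $\vartheta\mapsto K(\vartheta)$ be $C^2$ on an open subset of $\mathbb R^d$. Let $x(\vartheta,a)$ be the primal solution of (S) for the operator $K(\vartheta)$ and the function $g+\langle a,\cdot\rangle$. For almost every $(\vartheta,a)$, the map $x(\cdot,a)$ is differentiable at $\vartheta$, and (FD) with $s_k=s_0(k+1)^{-\beta}$, $0<\beta<1/20$, satisfies*

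$$\big\langle G^k+s_{k-1}Y^k\otimes X^k,\ \partial_jK(\vartheta)\big\rangle\longrightarrow\partial_{\vartheta_j}\,\ell(x(\vartheta,a)),\qquad j=1,\dots,d.$$

We have not optimized the exponent $1/20$. We claim no rate in Theorem 2.4 or in Corollary 2.3(i).

## 3. Proximity operators and tangent spaces

In this section $h$ is proper, convex and lower semicontinuous on $\mathbb R^d$. We set $J=\operatorname{prox}_h$, $x=J(u)$ and $p=u-x$. The map $u\mapsto(x,p)$ is a Lipschitz bijection onto the graph of $\partial h$.

Since $J$ is the $1$-Lipschitz gradient of a convex function, $P=\nabla J(u)$ is symmetric with $0\le P\le I$ whenever it exists. Hence

$$\langle a,b'\rangle=\langle a',b\rangle\quad\text{and}\quad\langle a,b\rangle\ge0\qquad\text{for }(a,b),(a',b')\in\Lambda_h.\tag{3.1}$$

**Lemma 3.1.** *For $\tau>0$, the map $J_\tau=\operatorname{prox}_{\tau h}$ is differentiable at $x+\tau p$ if and only if $J$ is differentiable at $x+p$. Its Jacobian $P_\tau$ then satisfies*

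$$(a,b)\in\Lambda_h\iff a=P_\tau(a+\tau b).$$

*Each of $(\mathrm C)$, $(\mathrm C_\alpha)$, $(\mathrm T_\alpha)$ passes from $J$ at $x+p$ to $J_\tau$ at $x+\tau p$.*

*Proof.* The map $\chi=J+\tau(I-J)$ sends $x+p$ to $x+\tau p$. Its inverse is $J_\tau+(I-J_\tau)/\tau$, so it is bi-Lipschitz, and $J_\tau=J\circ\chi^{-1}$. If $J$ is differentiable at $u$, then $\nabla\chi(u)=P+\tau(I-P)$ is invertible. Thus $\chi^{-1}$ is differentiable at $\chi(u)$, with a remainder of the same order, and

$$P_\tau=P\big(P+\tau(I-P)\big)^{-1}.$$

The converse follows by exchanging $h$ and $\tau h$. The formula gives the description of $\Lambda_h$. It is Lipschitz in $P$ on $\{0\le P\le I\}$, which transfers $(\mathrm C)$ and $(\mathrm C_\alpha)$. ∎

**Lemma 3.2.** *Wherever $J$ is differentiable,*

$$\nabla\phi_h(u)=Pp+(I-P)x\qquad\text{and}\qquad\langle\nabla\phi_h(u),u\rangle\ge\phi_h(u).$$

*Proof.* The first formula is the product rule. Its scalar product with $u=x+p$ equals $\langle Pp,p\rangle+\langle(I-P)x,x\rangle+\langle x,p\rangle$. ∎

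**Lemma 3.3.** *The set $\{\nabla\phi_h=0,\ \phi_h\neq0\}$ is null if $h$ is minimal at $0$, or if $h$ is semialgebraic. For arbitrary $h$, the corresponding set for $h+\langle a,\cdot\rangle$ is null for almost every $a$.*

*Proof.* We may discard the points where $J$ is not differentiable. If $0\in\partial h(0)$, then $\phi_h\ge0$ by monotonicity, whereas $\nabla\phi_h=0$ forces $\phi_h\le0$ by Lemma 3.2.

Let $h$ be semialgebraic. If the set is not null, it contains a ball on which $J$ is $C^1$. There $P(x-p)=x$, so along $\dot u=x-p$ we have $\dot x=x$ and $\dot p=-p$. Hence $p/\lambda\in\partial h(\lambda x)$ for $\lambda$ near $1$, and

$$h(\lambda x)=h(x)+\langle x,p\rangle\log\lambda.$$

As $\langle x,p\rangle\ne0$, this contradicts semialgebraicity.

For $h+\langle a,\cdot\rangle$, at the point $u+a$, the two conditions read $P(p+a)+(I-P)x=0$ and $\langle x,p+a\rangle\neq0$. For fixed $u$, they confine $a$ to a proper affine subspace if $P\neq0$, and they are incompatible if $P=0$. Fubini's theorem concludes. ∎

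**Lemma 3.4.** *If $\nabla J\in W^{\nu,1}_{loc}$, then $(\mathrm T_\alpha)$ holds almost everywhere with $\alpha=\nu/(d+1)$.*

*Proof.* For almost every $u$,

$$\int_{\|w\|<1}\frac{\|\nabla J(u+w)-\nabla J(u)\|}{\|w\|^{d+\nu}}\,dw<\infty.$$

The mean of $\|\nabla J-\nabla J(u)\|$ on $B(u,r)$ is then $O(r^\nu)$. Since $\nabla J$ is bounded, the same holds for the $(d+1)$-th power. Morrey's inequality [11] with exponent $d+1$, applied to $J-\nabla J(u)(\cdot)$, bounds the Taylor remainder on $B(u,r)$ by $Cr^{1+\nu/(d+1)}$. ∎

The last lemma is the adjoint computation of [2, Sec. 5], written with tangent spaces.

**Lemma 3.5.** *Let $(X,Y)$ solve (2.1), and let $L\in\mathbb R^{m\times n}$. Suppose that*

$$(\dot x,\,-K^*\dot y-L^*y)\in\Lambda_g,\qquad(\dot y,\,K\dot x+Lx)\in\Lambda_{f^*}.\tag{3.2}$$

*Then $\langle\xi,\dot x\rangle+\langle\eta,\dot y\rangle=\langle y\otimes X+Y\otimes x,\,L\rangle$.*

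*Proof.* By (3.1),

$$\langle\dot x,K^*Y+\xi\rangle=\langle X,K^*\dot y+L^*y\rangle,\qquad\langle\dot y,KX+\eta\rangle=\langle Y,K\dot x+Lx\rangle.$$

Add these identities. ∎

## 4. Proof of Theorem 2.1

We use two consequences of the area and coarea formulas [11, Ch. 3].

* A Lipschitz map between spaces of equal dimension sends null sets to null sets. It also sends the set where its Jacobian is singular to a null set.
* If $\phi$ is real-valued and Lipschitz and $S\subset\mathbb R$ is null, then $\nabla\phi=0$ almost everywhere on $\phi^{-1}(S)$.

Enlarge $N_g$ and $N_f$ to Borel null sets containing the points where $\operatorname{prox}_g$, respectively $\operatorname{prox}_{f^*}$, is not differentiable. We regard $x=\operatorname{prox}_g(u)$, $p=u-x$, $y=\operatorname{prox}_{f^*}(v)$ and $q=v-y$ as functions of $u$ and $v$. Write $\phi=\phi_g$ and $\psi=\phi_{f^*}$.

The saddle points under consideration correspond to the points of

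$$\Sigma=\{(u,v,K):\ Kx=q,\ K^*y=-p,\ \psi(v)\neq0\}.$$

On this set, $\psi(v)=\langle Kx,y\rangle=-\phi(u)$.

Since $\Sigma$ has a countable base, it suffices to argue near one point $(u_0,v_0,K_0)\in\Sigma$. Exchanging $(g,u,K)$ with $(f^*,v,-K^*)$ preserves the statement and reverses the sign of $\langle Kx,y\rangle$. We may therefore assume $\psi(v_0)>0$. In particular $x_0$, $y_0$ and $v_0$ are nonzero.

*Step 1: $\psi$ is a coordinate.* Let

$$U=\{w+tv_0:\ w\perp v_0,\ \|w\|<\varepsilon,\ |t-1|<\varepsilon\}.$$

For small $\varepsilon$, Lemma 3.2 gives, almost everywhere in $U$,

$$\langle\nabla\psi(v),v_0\rangle\ge\psi(v)-C\|v-v_0\|\ge\psi(v_0)/2.$$

By Fubini's theorem and continuity, $t\mapsto\psi(w+tv_0)$ increases at rate at least $\psi(v_0)/2$ for every $w$. Hence

$$\Psi(w+tv_0)=\big(w,\psi(w+tv_0)\big)$$

is a bi-Lipschitz map from $U$ onto an open subset of $v_0^\perp\times\mathbb R$.

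*Step 2: a chart of $\Sigma$.* Choose $i,j$ with $(y_0)_i\neq0$ and $(x_0)_j\neq0$. Denote by $K'$ the matrix $K$ without row $i$ and column $j$. Let $\zeta=(u,w,K')$ range over a small ball $\Omega$ centred at $(u_0,0,K_0')$, on which $\phi(u)<0$. The dimension of $\Omega$ is

$$n+(m-1)+(m-1)(n-1)=mn.$$

Set $v(\zeta)=\Psi^{-1}(w,-\phi(u))$. The equations $(Kx)_l=q_l$, $l\ne i$, determine the entries $K_{lj}$, $l\neq i$. The equation $K^*y=-p$ then determines row $i$. The remaining equation $(Kx)_i=q_i$ holds because

$$\langle y,Kx-q\rangle=-\phi(u)-\psi(v)=0.$$

We only divide by $x_j$ and $y_i$. Thus $\zeta\mapsto(u,v(\zeta),K(\zeta))$ is a Lipschitz map from $\Omega$ into $\Sigma$, and its image contains a neighbourhood of $(u_0,v_0,K_0)$ in $\Sigma$.

*Step 3: the exceptional sets.* The set $\{\zeta:u\in N_g\}$ is clearly null. The set $\Psi(N_f\cap U)$ is null, so for almost every $w$ its slice

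$$S_w=\{r:\ (w,r)\in\Psi(N_f\cap U)\}$$

is null. Now $v(\zeta)\in N_f$ means $-\phi(u)\in S_w$. For such $w$ we have $\nabla\phi=0$ at almost all of these $u$, while $\phi(u)\neq0$. By (H), these $u$ form a null set. By Fubini's theorem, $\{\zeta:v(\zeta)\in N_f\}$ is null.

Apply the area formula to $\zeta\mapsto K(\zeta)$. For almost every $K$, every $\zeta\in\Omega$ with $K(\zeta)=K$ has the following properties: $u\notin N_g$, $v\notin N_f$, the chart is differentiable at $\zeta$, and the differential of $K(\cdot)$ at $\zeta$ is onto.

*Step 4: regularity.* Fix such a $\zeta$. Given $L$, differentiate $Kx=q$ and $K^*y=-p$ along a direction in which $K(\cdot)$ has derivative $L$. This produces a solution of (3.2).

Let $(X,Y)$ solve (2.1) with zero data. Since $L$ is arbitrary, Lemma 3.5 gives $y\otimes X+Y\otimes x=0$. As $x,y\neq0$, this means $(X,Y)=\lambda(x,-y)$ for some $\lambda\in\mathbb R$. The system becomes

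$$(\lambda x,\lambda K^*y)\in\Lambda_g,\qquad(-\lambda y,\lambda Kx)\in\Lambda_{f^*}.$$

By (3.1), both $\lambda^2\langle Kx,y\rangle$ and $-\lambda^2\langle Kx,y\rangle$ are nonnegative. Hence $\lambda=0$, and the saddle point is regular. ∎

## 5. Convergence analysis

### 5.1. The iteration in resolvent form

Write $z^{k+1}=Tz^k$, and let

$$M=\begin{pmatrix}I/\tau&-K^*\\-K&I/\sigma\end{pmatrix}\succ0,\qquad\|z\|_M^2=\langle Mz,z\rangle.\tag{5.1}$$

Let $F(x,y)=(\partial g(x)+K^*y,\ \partial f^*(y)-Kx)$, which is monotone. As observed in [15], $z^+=Tz$ is equivalent to $M(z-z^+)\in Fz^+$. Therefore $T$ is firmly nonexpansive:

$$\|Tz-Tz'\|_M^2+\|(I-T)z-(I-T)z'\|_M^2\le\|z-z'\|_M^2.\tag{5.2}$$

Let $A(P,Q)$ be the linear map $(X,Y)\mapsto(X^+,Y^+)$ given by

$$X^+=P(X-\tau K^*Y),\qquad Y^+=Q\big(Y+\sigma K(2X^+-X)\big).$$

Set $c_k=M^{-1}(\nabla_x\ell(z^k),-\nabla_y\ell(z^k))$. The two components of $MZ$ are $(X-\tau K^*Y)/\tau$ and $(Y-\sigma KX)/\sigma$. Hence the two versions of the algorithm read

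$$\text{(AD)}\qquad Z^{k+1}=A(P_k,Q_k)(Z^k-c_k),\tag{5.3}$$

$$\text{(FD)}\qquad z^{k+1}+s_kZ^{k+1}=T\big(z^k+s_k(Z^k-c_k)\big),\tag{5.4}$$

where $P_k,Q_k$ are the Jacobians used at step $k$.

### 5.2. Proof of Theorem 2.2

In this subsection, vectors of $\mathbb R^{n+m}$ are measured with $\|\cdot\|_M$.

*Step 1: contraction.* By Lemma 3.1, $T$ is differentiable at $z_K$, with Jacobian $A=A(P_\tau,Q_\sigma)$. Here $P_\tau$ and $Q_\sigma$ are the Jacobians of $\operatorname{prox}_{\tau g}$ at $x_K-\tau K^*y_K$ and of $\operatorname{prox}_{\sigma f^*}$ at $y_K+\sigma Kx_K$. The same lemma shows that (2.1) is equivalent to

$$Z=A\big(Z-M^{-1}(\xi,-\eta)\big).$$

Differentiating (5.2) gives $\|AZ\|^2+\|Z-AZ\|^2\le\|Z\|^2$. By regularity, $AZ\neq Z$ for $Z\neq0$. By compactness, $\|A\|<\kappa$ for some $\kappa<1$. In particular $Z_K$ exists and is unique.

Choose $r>0$ such that $\|Tz-z_K\|\le\kappa\|z-z_K\|$ whenever $\|z-z_K\|\le r$. For $z$ outside this ball, compare $Tz$ with the image of the point of $[z_K,z]$ at distance $r$ from $z_K$. Since $T$ is nonexpansive, we obtain for all $z$

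$$\|Tz-z_K\|\le\rho(\|z-z_K\|),\qquad\rho(t):=t-(1-\kappa)\min(t,r).\tag{5.5}$$

This proves that $z_K$ is unique and that $z^k\to z_K$ linearly. Consequently $c_k$ converges linearly to a limit $c$, and $Z_K=A(Z_K-c)$.

*Step 2: the gradient.* We use Brouwer's theorem, as in [14]. Let $T_L$ be the primal-dual map for $K+L$, with the same $\tau,\sigma$. It is continuous, and its fixed points are the saddle points for $K+L$. By the chain rule,

$$T_L(z_K+e)=z_K+Ae+BL+o(\|e\|+\|L\|)$$

for some linear map $B$.

Take $R>\|B\|/(1-\kappa)$. For small $L\neq0$, the map $T_L$ sends the closed ball of radius $R\|L\|$ about $z_K$ into its interior. It thus has a fixed point in the ball and none on its boundary. The set of saddle points is convex, so it lies entirely in this ball. Every saddle point $z_K+e$ therefore satisfies

$$e=(I-A)^{-1}BL+o(\|L\|).$$

Differentiating $x=\operatorname{prox}_g(x-K^*y)$ and $y=\operatorname{prox}_{f^*}(y+Kx)$ shows that $(\dot x,\dot y)=(I-A)^{-1}BL$ solves (3.2). Lemma 3.5 now gives (2.2).

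*Step 3: the adjoint iterates.* Let $d_k=\|Z^k-Z_K\|$. It suffices to prove

$$d_{k+1}\le\kappa d_k+\varepsilon_k(1+d_k),\qquad\varepsilon_k\to0.\tag{5.6}$$

Indeed, $\kappa+\varepsilon_k$ is eventually bounded by a constant smaller than $1$. Then $d_k\to0$, and the convergence is linear if that of $\varepsilon_k$ is. The same follows for $G^k$.

In case (a), (5.3) gives (5.6) with

$$\varepsilon_k=C\big(\|P_k-P_\tau\|+\|Q_k-Q_\sigma\|+\|c_k-c\|\big).$$

The Clarke Jacobian is the convex hull of the limits of classical Jacobians. By Lemma 3.1, $\varepsilon_k$ thus tends to $0$ under $(\mathrm C)$, and does so linearly under $(\mathrm C_\alpha)$.

In case (b), we first show that $\Delta_k=s_k\|Z^k\|$ tends to $0$. The function $\rho$ is nondecreasing and $1$-Lipschitz, and $s_{k+1}\le s_k$. So (5.4) and (5.5) give

$$\Delta_{k+1}\le\big\|T\big(z^k+s_k(Z^k-c_k)\big)-z_K\big\|+\|z^{k+1}-z_K\|\le\rho(\Delta_k)+o(1).$$

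Fix $\epsilon\in(0,r)$. The last term is eventually at most $(1-\kappa)\epsilon/2$. From then on, $\Delta_k$ decreases by at least this amount while it exceeds $\epsilon$, and it stays below $\epsilon$ afterwards. Hence $\Delta_k\to0$.

Now write $T(z_K+e)=z_K+Ae+\mathcal R(e)$, with $\|\mathcal R(e)\|\le\omega(\|e\|)\|e\|$, where $\omega$ is nondecreasing and $\omega(0^+)=0$. With $e^k=z^k-z_K$, (5.4) becomes

$$Z^{k+1}=A(Z^k-c_k)+\frac{\mathcal R\big(e^k+s_k(Z^k-c_k)\big)-\mathcal R(e^k)}{s_k}.$$

Since $\|e^k\|=O(s_k)$, we obtain (5.6) with

$$\varepsilon_k=C\,\omega\big(C(s_k+\Delta_k)\big)+C\|c_k-c\|\to0.$$

In particular $Z^k$ is bounded, so $\Delta_k=O(s_k)$. Under $(\mathrm T_\alpha)$ we have $\omega(t)=O(t^\alpha)$. Then $\varepsilon_k$ tends to $0$ linearly if $s_k$ does. ∎

**Remark 3.** Case (a) uses only the linear convergence of $z^k$ and the existence of a norm in which $\|A\|<1$. For strongly convex $g,f^*$ and the parameters $\tau,\sigma,\theta$ of [2, Thm. 2.2], both follow from the linear convergence theorem [6, Thm. 3]. One applies it to (S), and to the quadratic problem whose subdifferentials have graphs $\Lambda_g$ and $\Lambda_{f^*}$. So (a) also holds for those parameters.

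### 5.3. Proof of Corollary 2.3

Apply Theorem 2.1, placing in $N_g$ and $N_f$ the null sets where the required pointwise property fails. For (ii) this property is $(\mathrm T_\alpha)$, by Lemma 3.4. Then apply Theorem 2.2.

It remains to check the two choices of $s_k$. The first satisfies $\|z^k-z_K\|=O(s_k)$ because $z^k$ converges linearly. The second is nonincreasing because $T$ is nonexpansive, and it tends to $0$ linearly. By (5.5), it satisfies $(1-\kappa)\|z^k-z_K\|_M\le s_k$ for large $k$. ∎

### 5.4. Proof of Theorem 2.4

Write $\pi=(\vartheta,a)$, and let

$$D(\pi,y)=-g^*(-a-K(\vartheta)^*y)-f^*(y),\qquad V(\pi)=\max_yD(\pi,y).$$

Since $f$ is finite and $g$ is $\gamma$-strongly convex for some $\gamma>0$, saddle points exist, and $x(\pi)$ is unique and locally bounded. The maximizers of $D(\pi,\cdot)$ lie in $\partial f(K(\vartheta)x(\pi))$, so they are locally bounded too.

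*Step 1: the value function.* With $\bar x(\pi,y)=\nabla g^*(-a-K(\vartheta)^*y)$, we have

$$\nabla_aD=\bar x,\qquad\partial_{\vartheta_j}D=\langle y,\partial_jK(\vartheta)\,\bar x\rangle.\tag{5.7}$$

These derivatives are locally Lipschitz in $\pi$, uniformly for bounded $y$. Hence $V$ is locally semiconvex. By Alexandrov's theorem [11, §6.4], at almost every $\pi$ it has a second-order expansion, with gradient $\nabla V$ and symmetric Hessian $\mathsf H$. Fix such a $\pi$.

**Claim.** *Let $t_k\downarrow0$ and $b_k=O(t_k)$. Let $y_k$ be bounded, with $V(\pi+b_k)-D(\pi+b_k,y_k)=o(t_k^2)$. Then*

$$\nabla_\pi D(\pi+b_k,y_k)=\nabla V+\mathsf Hb_k+o(t_k).\tag{5.8}$$

To prove it, denote the left-hand side by $p_k$. For $\|b\|\le t_k$,

$$V(\pi+b_k+b)\ge D(\pi+b_k+b,y_k)\ge V(\pi+b_k)+\langle p_k,b\rangle-C\|b\|^2-o(t_k^2).$$

Expanding $V$ at $\pi$ on both sides gives

$$\langle p_k-\nabla V-\mathsf Hb_k,b\rangle\le C\|b\|^2+o(t_k^2).$$

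Taking the supremum over $\|b\|=\epsilon t_k$, for $\epsilon\in(0,1)$, yields $\limsup_k\|p_k-\nabla V-\mathsf Hb_k\|/t_k\le C\epsilon$. This proves the claim.

Applied to exact maximizers, the $a$-component of (5.8) shows that $x(\pi)=\nabla_aV$, and that $x(\cdot,a)$ is differentiable at $\vartheta$ with derivative $\mathsf H_{a\vartheta}$. By symmetry of $\mathsf H$,

$$\nabla_\vartheta\,\ell(x(\vartheta,a))=\mathsf H_{\vartheta a}\nabla\ell(x(\pi)).\tag{5.9}$$

*Step 2: boundedness.* From now on $K=K(\vartheta)$, and $T,F$ refer to the data $\pi$. Let

$$\hat z^k=z^k+s_kZ^k,\qquad\check z^{k+1}=z^{k+1}+s_kZ^{k+1},\qquad T_k=T(\cdot-s_kc_k).$$

Then $T_k$ is the primal-dual map for the data $\pi_k=(\vartheta,\,a+s_k\nabla\ell(x^k))$, and (5.4) says that $\check z^{k+1}=T_k\hat z^k$.

Let $z^\star$ be a saddle point for $\pi$. The sequence $z^k$ is bounded by (5.2). Since $f$ is bounded on the unit ball about $Kx^\star$, we have $f^*(y)-\langle Kx^\star,y\rangle\ge\|y\|-C$. Test the inclusion

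$$M(\hat z^k-\check z^{k+1})\in F\check z^{k+1}+s_k(\nabla\ell(x^k),0)$$

against $\check z^{k+1}-z^\star$. This gives

$$\langle M(\hat z^k-\check z^{k+1}),\check z^{k+1}-z^\star\rangle\ge\gamma\|\check x^{k+1}-x^\star\|^2-C\|\check x^{k+1}-x^\star\|+\|\check y^{k+1}\|-C.$$

The right-hand side is positive when $\|\check z^{k+1}-z^\star\|_M$ exceeds some fixed $R$. Therefore

$$\|\check z^{k+1}-z^\star\|_M\le\max\big(R,\|\hat z^k-z^\star\|_M\big).$$

As $\hat z^{k+1}$ is a convex combination of $\check z^{k+1}$ and $z^{k+1}$, all these sequences are bounded.

*Step 3: residuals.* Let $S$ satisfy (5.2) and have a fixed point $\bar z$. The numbers $\|S^{j+1}z-S^jz\|_M$ are nonincreasing, and their squares sum to at most $\|z-\bar z\|_M^2$. Hence

$$\|S^{N+1}z-S^Nz\|_M\le\|z-\bar z\|_M/\sqrt{N+1}.\tag{5.10}$$

In particular $\|z^{k+1}-z^k\|=O(k^{-1/2})$.

Let $k$ be large and $N=\lfloor k^{1/5}\rfloor$. For $k-N\le j<k$,

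$$\|\hat z^{j+1}-T_k\hat z^j\|_M\le\Big(1-\frac{s_{j+1}}{s_j}\Big)\|\check z^{j+1}-z^{j+1}\|_M+\|s_jc_j-s_kc_k\|_M\le CNk^{-1/2}.$$

Summing, $\|\hat z^k-T_k^N\hat z^{k-N}\|_M\le CN^2k^{-1/2}$. The fixed points of $T_k$ are bounded uniformly in $k$, so (5.10) yields

$$\|\check z^{k+1}-\hat z^k\|_M\le C\big(N^{-1/2}+N^2k^{-1/2}\big)\le Ck^{-1/10}=o(s_k^2).$$

*Step 4: conclusion.* Put $(e_1,e_2)=M(\hat z^k-\check z^{k+1})=o(s_k^2)$, and write $(\check x,\check y)=\check z^{k+1}$. The inclusion of Step 2 gives

$$\|\check x-\bar x(\pi_k,\check y)\|\le\|e_1\|/\gamma,\qquad K\check x+e_2\in\partial f^*(\check y).$$

So the concave function $D(\pi_k,\cdot)$ has at $\check y$ the supergradient $K(\bar x(\pi_k,\check y)-\check x)-e_2=o(s_k^2)$. Its maximizers are bounded, hence $V(\pi_k)-D(\pi_k,\check y)=o(s_k^2)$. By (5.7) and (5.8),

$$\langle\check y,\partial_jK\,\check x\rangle=\partial_{\vartheta_j}V+s_k\big(\mathsf H_{\vartheta a}\nabla\ell(x^k)\big)_j+o(s_k).$$

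The same argument for $z^{k+1}=Tz^k$, with $\pi$ in place of $\pi_k$, gives $x^k\to x(\pi)$ and

$$\langle y^{k+1},\partial_jK\,x^{k+1}\rangle=\partial_{\vartheta_j}V+o(s_k).$$

Finally,

$$G^{k+1}+s_kY^{k+1}\otimes X^{k+1}=\frac{\check y\otimes\check x-y^{k+1}\otimes x^{k+1}}{s_k},$$

and the result follows from (5.9). ∎

## 6. Two counterexamples

In both examples $n=m=1$, $\ell(x,y)=x$, and $g$ and $f^*$ are strongly convex.

### 6.1. Condition (H) cannot be dropped

Let $f^*(y)=-\log y$ on $(0,2]$, and $+\infty$ elsewhere. Let $g(x)=x+\frac b2(x-1)^2$, with $b=1$ for $x\ge1$ and $b=\frac12$ for $x<1$. Both proximity operators are piecewise smooth. Condition (H) fails, since $\phi_{f^*}=-1$ on an interval.

For all $K$ near $-1$, the saddle point is $z_K=(1,-1/K)$, and $\langle Kx_K,y_K\rangle=-1$. Thus $\nabla\mathcal L(K)=0$, and $u=2$ is the kink of $\operatorname{prox}_g$. The exceptional set is therefore met for an open set of operators.

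Run (AD) with $\tau=\sigma=\frac12$ and $z^0\neq z_K$, using either one-sided derivative at the kink. We show that $G^k\not\to0$.

The two values of $b$ give two linearizations $A_\pm$ of $T$. At $K=-1$, their traces and determinants are $(\frac{10}9,\frac13)$ and $(\frac65,\frac25)$. Their eigenvalues are therefore not real for $K$ near $-1$. Step 1 of Section 5.2, applied with $b$ constant, gives $\|A_\pm\|_M<1$. Since $z^k\to z_K$ by [6], it follows from (5.3) that $Z^k$ is bounded. Also $z^k\ne z_K$ for all $k$, because $Fz_K=\{0\}$.

Suppose that $\tilde x^k$ eventually stays on one side of the kink, equality allowed. Take a limit point of $(z^k-z_K)/\|z^k-z_K\|$. Its orbit under the corresponding matrix $A_\pm$ lies in a closed half-plane through $0$. This is impossible for a matrix with nonreal eigenvalues. Hence the value $b_k$ used at step $k$ changes infinitely often.

If $G^k\to0$, then $KY^k=X^k+o(1)$. The update

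$$(1+\sigma K^2)Y^{k+1}=Y^k+\sigma K(2X^{k+1}-X^k)+o(1)$$

gives $(1-\sigma K^2)(X^{k+1}-X^k)\to0$. The update

$$(1+\tau b_k)X^{k+1}=X^k-\tau(KY^k+1)$$

then gives $(1+b_k)X^k\to-1$. So $b_k$ is eventually constant, a contradiction.

### 6.2. Property (C) cannot be dropped for (AD)

We need a compact set $E\subset[0,1]$ of positive measure, containing $0$, with the following property: for almost every $(u,t)$, the sequence $(u+2^{-k}t)_{k\ge0}$ is not contained in $E$. Such sets are due to Kolountzakis [16]. We recall a construction.

For each $j\ge1$, cut $[0,1]$ into open intervals of length $2^{-4^j}$, and delete each of them independently with probability $2^{-j-1}$. The remaining set has expected measure at least $\frac12$. For almost every $(u,t)$ with $0<u<1$, the sequence meets at least $4^j-C(u,t)$ intervals of level $j$. It avoids the deleted ones with probability at most $(1-2^{-j-1})^{4^j-C(u,t)}$, which tends to $0$. Fubini's theorem provides $E$.

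Define $g$ through

$$\operatorname{prox}_g(u)=J(u)=\tfrac12u+\tfrac14\operatorname{dist}(u,E).$$

The slopes of $J$ lie in $[\frac14,\frac34]$, so $g$ is strongly convex and $C^{1,1}$. Let $f^*$ be the indicator function of $\{1\}$. Condition (H) holds, because $g$ is minimal at $0$ and $f^*$ is semialgebraic.

With $\tau=\sigma=1$, $y^0=1$ and $Y^0=0$, the algorithm (AD) reads

$$\tilde x^{k+1}=J(\tilde x^k)-K,\qquad X^{k+1}=J'(\tilde x^k)(X^k-1),\qquad G^k=X^k.$$

Suppose that $u=-2K$ is a density point of $E$. Then $u$ is the fixed point of the first recursion, and $J'(u)=\frac12$. The saddle point is regular, and $\nabla\mathcal L(K)=-1$.

If a tail $(\tilde x^k)_{k\ge j}$ lies in $E$, it equals $u+2^{j-k}(\tilde x^j-u)$. For fixed $K$, each map $x^0\mapsto\tilde x^j$ is bi-Lipschitz. Hence, for almost every $(K,x^0)$ with $-2K\in E$, no tail lies in $E$. Since $|J'-\frac12|=\frac14$ almost everywhere outside $E$, we get $|J'(\tilde x^k)-\frac12|=\frac14$ infinitely often for almost every such pair.

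But $X^k\to-1$ would force $J'(\tilde x^k)\to\frac12$. So, for almost every initial point $x^0$, (AD) fails on a set of operators of positive measure. By Theorem 2.2(b), (FD) converges at these operators.

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton. Complementarity and nondegeneracy in semidefinite programming. *Math. Program.*, 77:111–128, 1997.

[2] L. Bogensperger, A. Chambolle and T. Pock. Convergence of a Piggyback-style method for the differentiation of solutions of standard saddle-point problems. *SIAM J. Math. Data Sci.*, 4(3):1003–1030, 2022.

[3] L. Bogensperger, M. J. Ehrhardt, T. Pock, M. S. Salehi and H. S. Wong. An adaptively inexact method for bilevel learning using primal-dual style differentiation. *J. Math. Imaging Vision*, 67(5):49, 2025.

[4] J. Bolte, E. Pauwels and A. Silveti-Falls. Differentiating nonsmooth solutions to parametric monotone inclusion problems. arXiv:2212.07844, 2022.

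[5] J. Bolte, E. Pauwels and S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. In *NeurIPS*, 2022.

[6] A. Chambolle and T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision*, 40(1):120–145, 2011.

[7] A. Chambolle and T. Pock. Learning consistent discretizations of the total variation. *SIAM J. Imaging Sci.*, 14(2):778–813, 2021.

[8] J. Domke. Implicit differentiation by perturbation. In *NIPS*, 2010.

[9] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis. Generic minimizing behavior in semi-algebraic optimization. *SIAM J. Optim.*, 26, 2016.

[10] D. Drusvyatskiy and A. S. Lewis. Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.*, 139, 2011.

[11] L. C. Evans and R. F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, revised edition, 2015.

[12] R. Grazzi, M. Pontil and S. Salzo. Nonsmooth implicit differentiation: deterministic and stochastic convergence rates. arXiv:2403.11687, 2024.

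[13] A. Griewank and C. Faure. Piggyback differentiation and optimization. In *Large-Scale PDE-Constrained Optimization*, pages 148–164. Springer, 2003.

[14] H. Halkin. Implicit functions and optimization problems without continuous differentiability of the data. *SIAM J. Control*, 12:229–236, 1974.

[15] B. He and X. Yuan. Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.*, 5(1):119–149, 2012.

[16] M. N. Kolountzakis. Infinite patterns that can be avoided by measure. *Bull. London Math. Soc.*, 29:415–424, 1997.

[17] S. Mehmood and P. Ochs. Fixed-point automatic differentiation of forward-backward splitting algorithms for partly smooth functions. arXiv:2208.03107, 2022.

[18] F. Mignot. Contrôle dans les inéquations variationnelles elliptiques. *J. Funct. Anal.*, 22(2):130–185, 1976.

[19] B. Scellier and Y. Bengio. Equilibrium propagation: bridging the gap between energy-based models and backpropagation. *Front. Comput. Neurosci.*, 11:24, 2017.

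[20] M. Solla and J. O. Royset. Optimistic bilevel optimization with composite lower-level problem. arXiv:2602.05417, 2026.

[21] E. Suonperä and T. Valkonen. Single-loop approaches to nonsmooth bilevel optimisation. arXiv:2606.19143, 2026.

[22] Y. Yang, P. Xiao and K. Ji. Achieving $O(\epsilon^{-1.5})$ complexity in Hessian/Jacobian-free stochastic bilevel optimization. In *NeurIPS*, 2023.

[23] N. Zucchet and J. Sacramento. Beyond backpropagation: bilevel optimization through implicit differentiation and equilibrium propagation. arXiv:2205.03076, 2022.
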